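# Sharp Step Counts for Riemannian Continuation of the Karcher Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karcher mean of $K$ positive definite $n\times n$ matrices can be computed by moving the data along geodesics from a common starting point and tracking their mean with a predictor-corrector method. We determine how the number of steps depends on the radius $R$ of the data. For fixed $n\ge2$ and $K\ge3$, keeping the prediction within distance $\delta$ of the solution curve takes $\Theta(R/\delta)$ steps in the worst case with classical prediction, but only $\Theta(\delta^{-1/2}\log R)$ steps with tangential prediction along the exponential map. The upper bound holds for all data, and no geodesic predictor has a better worst case. A doubling rule finds suitable step sizes. We also show that $\Omega(K\log(R/K))$ steps can be necessary, so the gain disappears when $K$ is proportional to $R$.

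## 1. Introduction

This work is concerned with the number of steps that numerical continuation needs to reach a Karcher mean. We begin with the setting. The cone $\mathbb S^n_+$ of symmetric positive definite matrices is a Hadamard manifold with distance
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|,$$
where $\|\cdot\|$ is the Frobenius norm. The Karcher mean of $A_1,\dots,A_K\in\mathbb S^n_+$ minimizes $\sum_i d(\cdot,A_i)^2$.

Séguin and Kressner [SK22] proposed to join a base point $A_0$ to each $A_i$ by a geodesic and to follow the mean of the moving points. Each step starts either from the previous solution (*classical prediction*) or from an extrapolation along the tangent of the solution curve (*tangential prediction*). They proved that these predictors have orders one and two as the step size tends to zero, with constants depending on the instance. In their experiments, between two and six steps were enough for matrices of condition number $10^8$.

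This raises the question of how the number of steps grows with $R=\max_i d(A_0,A_i)$. For $A_0=I$ and data of unit determinant, $R$ is comparable to the logarithm of the largest condition number. One might expect nearly linear growth for any predictor, because negative curvature amplifies an error in direction exponentially in the step length. We prove that, for fixed $n$ and $K$, tangential prediction needs only $O(\log R)$ steps, and that this is sharp. The reason is that the acceleration of the solution curve is exponentially small in exactly those directions in which geodesics diverge.

The solution curve was studied by Hiai and Lim [HL17], who proved its Lipschitz continuity and computed its initial velocity. Its behavior at infinity for two matrices is considered in [AH14], and a Hermite predictor is developed in [SK23]. Lipschitz continuity gives $O(R/\delta)$ steps for accuracy $\delta$, and we know of no better uniform bound in the literature. The standard guarantees for gradient and interior-point methods also grow at least linearly in $R$; see [ZS16] and [HNW23, Section 6.4]. For general strongly geodesically convex functions on $\mathbb S^2_+$, deterministic first-order methods need $\Omega(R/\log R)$ queries [CB22], and self-concordant barriers for balls have parameter $\Omega(\sqrt R)$ [CNW26]. Our bound therefore draws on the particular structure of the Karcher equation.

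Bounding a number of steps by an integral along the path is a familiar idea from polynomial homotopies [BS12]. Counting the straight pieces needed to approximate a path comes from the study of central paths [ABGJ14, ADL+22], where o-minimal geometry also appears. We use o-minimality together with an identity for determinantal point processes [DKM20].

**Outline.** Section 2 fixes the notation and defines the step counts. Section 3 proves the upper bound and extends it to adaptive step sizes and inexact correction. Section 4 contains the lower bounds. Two technical proofs are given in the appendices.

## 2. Predictor-corrector continuation for the Karcher mean

Congruences are isometries of $\mathbb S^n_+$, and the exponential map is given by
$$\operatorname{Exp}_{FF^T}(FSF^T)=Fe^SF^T$$
for invertible $F$ and symmetric $S$. We may thus take $A_0=I$. We say that the data have *radius at most $R$* if $d(I,A_i)\le R$ for all $i$, and we always assume $R\ge2$. With $H_i=R^{-1}\log A_i$, so that $\|H_i\|\le1$, the homotopy of [SK22] reads
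$$f(Y,t)=\frac1{2K}\sum_{i=1}^K d\big(Y,e^{tH_i}\big)^2,\qquad t\in[0,R].$$
Since $\operatorname{Hess}f\succeq\operatorname{Id}$, the minimizer $X(t)$ is unique and smooth in $t$. It is characterized by the Karcher equation
$$\sum_{i=1}^K\log\big(G^{-1}e^{tH_i}G^{-T}\big)=0,\qquad GG^T=X(t),\tag{2.1}$$
and its velocity solves the Davidenko equation $\operatorname{Hess}f[X']=-\partial_t\operatorname{grad}f$.

We use two standard inequalities. First, the distance between the means of $(A_i)$ and $(B_i)$ is at most $\frac1K\sum_i d(A_i,B_i)$ [Stu03]. By this *contraction property*, $X$ has speed at most $1$ and $d(X(t),e^{tH_i})\le2R$. Second, by [Bha07, Theorem 6.1.4],
$$\|\log A-\log B\|\le d(A,B).\tag{2.2}$$

**Definition 2.1 (Step counts).** A step $[t,t+h]$ is *$\delta$-accurate* for a prediction path $y$ if $d(y(x),X(t+x))\le\delta$ for all $x\in[0,h]$. The least number of $\delta$-accurate steps that partition $[0,R]$ is denoted by

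- $N_{\rm cl}(\delta)$ for classical prediction, $y(x)=X(t)$;
- $N_{\rm tan}(\delta)$ for tangential prediction, $y(x)=\operatorname{Exp}_{X(t)}(xX'(t))$;
- $N_{\rm geo}(\delta)$ if each step may use an arbitrary constant-speed geodesic $y$.

These numbers do not change when time is rescaled linearly, and $N_{\rm geo}\le N_{\rm tan}$. The speed bound gives $N_{\rm cl}(\delta)\le\lceil R/\delta\rceil$, with equality when all $A_i$ equal one matrix at distance $R$ from $I$. This settles the classical case.

Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $n$ and $K$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $[A,B]=AB-BA$.

## 3. Step counts for tangential prediction

### 3.1. Uniform prediction order

The following theorem specifies the scale on which tangential prediction has order two.

**Theorem 3.1.** *For all data of radius at most $R$, there is a $1$-Lipschitz function $s:[0,R]\to[1/R,R]$ with*
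$$\int_0^R\frac{dt}{s(t)}\le C\log R\tag{3.1}$$
*such that, whenever $0\le h\le s(t)/(16n)$ and $t+h\le R$,*
$$d\Big(\operatorname{Exp}_{X(t)}\big(hX'(t)\big),\,X(t+h)\Big)\le C\Big(\frac h{s(t)}\Big)^2.\tag{3.2}$$

No separation of eigenvalues and no general position of eigenvectors is assumed. In particular, the angles between eigenvectors of different matrices may be exponentially small in $R$.

**Corollary 3.2.** *For all data of radius at most $R$ and all $0<\delta\le1$, we have $N_{\rm tan}(\delta)\le C\delta^{-1/2}\log R$.*

*Proof.* For small $c$, steps of size $h=c\sqrt\delta\,s(t)$ are $\delta$-accurate by (3.2). Since $s$ is $1$-Lipschitz,
$$\int_t^{t+h}\frac{dx}{s(x)}\ge\log\Big(1+\frac h{s(t)}\Big).\tag{3.3}$$
Each step but the last thus contributes at least $c\sqrt\delta/2$ to (3.1). ∎

The proof of Theorem 3.1 occupies the next three subsections. It is guided by a fact from the hyperbolic plane: a curve that keeps a constant positive distance from a geodesic bends toward it. We show similarly that $X$ bends toward every data point, up to a very small error. The Karcher equation says that the directions to the data balance, so that $X$ can hardly bend at all.

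### 3.2. The Karcher equation via projections

Let $M\in\mathbb R^{n\times n}$ be invertible and $W=MM^T$. For $J\subseteq[n]=\{1,\dots,n\}$, let $M_J$ consist of the columns indexed by $J$, and let $P_J$ be the orthogonal projection onto their span. Given the QR decomposition $M=QU$ with positive diagonal, we set $\ell=2\log\operatorname{diag}(U)$, a diagonal matrix.

**Lemma 3.3.** *Suppose that $\|\log W\|\le4R$.*

*(i) There are $c_0\in\mathbb R$ and $c_J>0$ with $\sum_Jc_J\le CR$ such that*
$$\log W=c_0I+\sum_{\emptyset\ne J\subsetneq[n]}c_JP_J.$$

*(ii) If the columns of $M$ are ordered by QR with column pivoting, then $c_{\{1,\dots,l\}}\ge c$ for $1\le l<n$, and $\|\log W-Q\ell Q^T\|\le C$.*

*Proof.* For $z>0$, the numbers
$$p_J(z)=\frac{z^{|J|}\det(M_J^TM_J)}{\det(I+zW)},\qquad J\subseteq[n],$$
sum to $1$. Replace $M$ by $e^{xS/2}M$ in this identity, with $S$ symmetric, and differentiate at $x=0$. The logarithmic derivative of $\det(M_J^Te^{xS}M_J)$ is $\langle S,P_J\rangle$, so
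$$zW(I+zW)^{-1}=\sum_Jp_J(z)P_J.$$
This is the expected projection formula of [DKM20, Lemma 5]. We insert it into
$$\log W=\int_0^\infty\Big(zW(I+zW)^{-1}-\frac z{1+z}I\Big)\frac{dz}z$$
and obtain the representation in (i) with $c_J=\int_0^\infty p_J(z)\,dz/z$. To bound the coefficients, note that
$$1-p_\emptyset\le z\operatorname{tr}W,\qquad1-p_{[n]}\le z^{-1}\operatorname{tr}W^{-1}.\tag{3.4}$$
All other $p_J$ are therefore at most $\mu(z)=\min\{1,ne^{4R}z,ne^{4R}/z\}$, and $|p_{[n]}-z/(1+z)|\le2\mu(z)$. Since $\int_0^\infty\mu(z)\,dz/z\le CR$, part (i) follows.

Column pivoting gives $U=\Delta\tilde U$, where $\Delta$ is diagonal with $\Delta_1\ge\dots\ge\Delta_n>0$, and $\tilde U$ is unit upper triangular with entries in $[-1,1]$. Hence $\|\tilde U\|,\|\tilde U^{-1}\|\le C$, and (2.2) yields
$$\|\log W-Q\ell Q^T\|\le d(\Delta\tilde U\tilde U^T\Delta,\Delta^2)=d(\tilde U\tilde U^T,I)\le C.$$
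For $\Delta_l^{-2}\le z\le2\Delta_l^{-2}$, we have
$$\det(I+zW)\le C\prod_j(1+z\Delta_j^2)\le Cz^l\prod_{j\le l}\Delta_j^2.$$
Thus $p_{\{1,\dots,l\}}(z)\ge c$ on this interval, which proves (ii). ∎

The same representation gives derivative bounds, proved in Appendix A. Their constants depend only on $n$.

**Lemma 3.4.** *(i) If $d(FF^T,I)\le3R$ and $t\in[0,R]$, the derivatives of orders one to three of $\Psi(S,\tau)=f(Fe^SF^T,t+\tau)$ are bounded by $CR$ for $\|S\|,|\tau|\le1$.*

*(ii) For all $B\in\mathbb S^n_+$, invertible $F$ and symmetric $S$, the function $\phi(x)=d(Fe^{xS}F^T,B)^2$ satisfies $|\phi'''|\le\sqrt n\,\|S\|\,\phi''$.*

### 3.3. Moving frames and the scale function

Let $G$ solve $G'=\frac12X'X^{-1}G$ with $G(0)=I$. Then $GG^T=X$, since both sides solve the same linear initial value problem. The velocity in this frame is the symmetric matrix $\xi=G^{-1}X'G^{-T}$, and
$$G'=\tfrac12G\xi,\qquad\|\xi\|\le1.$$
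Writing $X(t+\tau)=G(t)e^{S(\tau)}G(t)^T$, we find $S'(0)=\xi(t)$ and $S''(0)=\xi'(t)$. Differentiate $\nabla_S\Psi(S(\tau),\tau)=0$ twice, with $F=G(t)$. Lemma 3.4(i) and $\operatorname{Hess}f\succeq\operatorname{Id}$ give the crude bound
$$\|\xi'\|\le CR.\tag{3.5}$$

We also need frames attached to the data. Fix an orthonormal eigenbasis of each $H_i$. An *ordering* $\alpha$ consists of an index $i$ and a permutation of this basis. It determines a factorization $H_i=V_\alpha D_\alpha V_\alpha^T$ with $D_\alpha$ diagonal. Consider the QR decomposition
$$M_\alpha=G^{-1}V_\alpha e^{tD_\alpha/2}=Q_\alpha U_\alpha,$$
and set $\ell_\alpha=2\log\operatorname{diag}(U_\alpha)$ and $\Omega_\alpha=Q_\alpha^TQ_\alpha'$. The matrices $L_i=\log(M_\alpha M_\alpha^T)$ depend only on $i$. They satisfy $\|L_i\|\le2R$, and $\sum_iL_i=0$ by (2.1).

For a matrix function $Z$, write $Z^\alpha=Q_\alpha^TZQ_\alpha$. Then
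$$Q_\alpha^TZ'Q_\alpha=(Z^\alpha)'+[\Omega_\alpha,Z^\alpha].\tag{3.6}$$
Differentiating the QR decomposition gives
$$\Omega_\alpha+U_\alpha'U_\alpha^{-1}=-\tfrac12\xi^\alpha+\tfrac12U_\alpha D_\alpha U_\alpha^{-1}.$$
The matrix $\Omega_\alpha$ is skew-symmetric. Comparing strictly lower triangular parts and diagonals, we get
$$(\Omega_\alpha)_{jk}=-\tfrac12\xi^\alpha_{jk}\quad(j>k),\qquad\ell_\alpha'=D_\alpha-\operatorname{diag}(\xi^\alpha).\tag{3.7}$$

Let $P_{i,J}$ be the projections that Lemma 3.3 associates with $L_i$. If $\alpha$ lists $J$ first, then $P_{i,J}^\alpha=\operatorname{diag}(I_{|J|},0)$ for all $t$. By (3.6) and (3.7), each $P=P_{i,J}$ satisfies
$$P'=-\tfrac12[P,[P,\xi]].\tag{3.8}$$

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\xi$. On the open set of times where $\nu_m>\nu_{m+1}$, let $\Pi_m$ be the spectral projection for $\nu_1,\dots,\nu_m$. It is smooth there. Put $\Pi_0=0$ and $\Pi_n=I$. We monitor three kinds of scalar functions:

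- $u$, an entry of some $\Pi_m^\alpha$ or a sum of its leading diagonal entries;
- $v$, an entry of some $\xi^\alpha$;
- $\psi=\sum_i\langle\Pi_m^{\alpha_i},\ell_{\alpha_i}\rangle$, where $\alpha_i$ is an ordering with index $i$.

The number of these functions depends only on $n$ and $K$. Finally, with $h_{ij}$ the eigenvalues of $H_i$, define the finite set
$$\Sigma=\Big\{\frac1{Kr}\sum_{(i,j)\in\mathcal I}h_{ij}\ :\ r\in[n],\ \mathcal I\subseteq[K]\times[n]\Big\},$$
which contains $0$.

**Lemma 3.5.** *There is a $1$-Lipschitz function $s:[0,R]\to[1/R,R]$ satisfying (3.1) with the following property. For all but finitely many $t$ with $s=s(t)>1/R$, every monitored function defined at $t$ satisfies the corresponding bound below:*

*(a) $s|u'|\le\varphi+R^{-12}$ and $s|u'|\le\tilde\varphi\log(e/\tilde\varphi)$, where $\varphi=\operatorname{dist}(u,\mathbb Z)$ and $\tilde\varphi=\varphi+e^{-R}$;*

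*(b) $s|v'|\le\operatorname{dist}(v,\Sigma)+R^{-12}$;*

*(c) $s|\psi'|\le1+\psi^2$.*

*Proof.* By Wilkie's theorem [Wil96], the real field with exponentiation is o-minimal. We use two consequences, whose bounds are uniform in the parameters of a definable family [vdD98, Chapters 3 and 7]. First, each set in a definable family of subsets of $\mathbb R$ has boundedly many connected components. Second, the domain of each function in a definable family of univariate functions splits into boundedly many points and open intervals, with the function $C^1$ and monotone on each interval.

Take as parameters $R$ and the eigenvalues and eigenvectors of the $H_i$. Exponentials and logarithms of symmetric matrices are definable through the spectral decomposition. Hence $X$ is definable by (2.1), and so is $X'$.

We do not need $G$ to be definable. Indeed, $U_\alpha$ is the Cholesky factor of $e^{tD_\alpha/2}V_\alpha^TX^{-1}V_\alpha e^{tD_\alpha/2}$, and
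$$GQ_\alpha=V_\alpha e^{tD_\alpha/2}U_\alpha^{-1},\qquad\xi^\alpha=(GQ_\alpha)^{-1}X'(GQ_\alpha)^{-T}.$$
As $\Pi_m^\alpha$ is a spectral projection of $\xi^\alpha$, all monitored functions are definable. So is $\operatorname{dist}(u,\mathbb Z)$, because $|u|\le n$.

Let $\chi$ range over the functions
$$\log(\varphi+R^{-12}),\qquad\log\log(e/\tilde\varphi),\qquad\log\big(\operatorname{dist}(v,\Sigma)+R^{-12}\big),\qquad\arctan\psi.$$
Each takes values in an interval of length $C\log R$ and has at most $C$ monotone pieces. Therefore $\int|\chi'|\le C\log R$. Put
$$\theta(t)=\min\Big\{R,\ \frac1R+\sum_\chi|\chi'(t)|\Big\},\qquad s(t)=\inf_{x\in[0,R]}\Big(\frac1{\theta(x)}+|t-x|\Big),$$
where undefined derivatives are omitted from the sum. Then $s$ is $1$-Lipschitz with values in $[1/R,R]$, and $\theta\le1/s$.

If $s(t)>1/R$, then $\theta(t)<R$, so $|\chi'(t)|\le1/s(t)$ for each $\chi$ that is differentiable at $t$. This gives (a)–(c). Here we use that the derivative of $\operatorname{dist}(u,\mathbb Z)$, where it exists, has absolute value $|u'|$, and likewise for $v$.

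It remains to prove (3.1). The set $\{1/s>y\}$ lies in the $1/y$-neighborhood of the definable set $\{\theta>y\}$, which has at most $C$ components. Hence
$$\int_0^R\frac{dt}{s(t)}\le1+\int_{1/R}^R\Big(\big|\{\theta>y\}\big|+\frac Cy\Big)dy\le1+\int_0^R\theta\,dt+C\log R\le C\log R.\qquad∎$$

### 3.4. Curvature analysis

The next lemma is the central estimate.

**Lemma 3.6.** *For all but finitely many $t$, the entries of $\xi'(t)$ in an orthonormal eigenbasis of $\xi(t)$ satisfy*
$$|\xi'_{jk}|\le\frac C{s^2}\exp\Big(-\frac{s\,|\nu_j-\nu_k|}{16n}\Big),\qquad s=s(t).$$

*Proof.* If $s=1/R$, the claim follows from (3.5). Otherwise, fix a time at which (a)–(c) hold. For each $i$, let $\alpha_i$ be the ordering produced by column pivoting at this time. These orderings are kept fixed when we differentiate.

Call $m\in\{1,\dots,n-1\}$ a *cut* if $\nu_m-\nu_{m+1}\ge4/s$. In Steps 1–3, we consider one cut and write
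$$g=\nu_m-\nu_{m+1}\in[4/R,2],\qquad\Pi=\Pi_m,\qquad\omega=R^{-2}e^{-gs/16}.$$

*Step 1: $\Pi$ nearly commutes with the projections of the data.* The first bound in (a) gives $|u'|\le\frac g4\varphi+R^{-12}$, since $s\ge2$. The second one, combined with $x\log(e/x)\le ax+e^{-a}$ for $a=gs/4\le R$, gives $|u'|\le\frac g4\varphi+2e^{-gs/4}$. The smaller of the two remainders is at most their geometric mean, so
$$|u'|\le\tfrac g4\operatorname{dist}(u,\mathbb Z)+2R^{-2}\omega^2.\tag{3.9}$$

Let $P=P_{i,J}$ and $u=\langle\Pi,P\rangle$, which is a monitored function. If $x_j\in[0,1]$ are the eigenvalues of $\Pi P\Pi$, then
$$\|[P,\Pi]\|^2=2\sum_jx_j(1-x_j)\ge\sum_j\min\{x_j,1-x_j\}\ge\operatorname{dist}(u,\mathbb Z).$$
In an eigenbasis of $\xi$, we also have
$$\langle[P,\Pi],[P,\xi]\rangle=2\sum_{j\le m<k}P_{jk}^2(\nu_j-\nu_k)\ge g\|[P,\Pi]\|^2.$$
Together with (3.8) and (3.9), this yields
$$\langle\Pi',P\rangle=u'+\tfrac12\langle[P,\Pi],[P,\xi]\rangle\ge\tfrac g4\|[P,\Pi]\|^2-2R^{-2}\omega^2.$$

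Multiply by the positive coefficients $c_{i,J}$ of Lemma 3.3 and sum. Since $\operatorname{tr}\Pi'=0$ and $\sum_iL_i=0$, the left-hand side sums to zero. Using $\sum c_{i,J}\le CR$ and $g\ge4/R$, we obtain
$$\sum_{i,J}c_{i,J}\|[P_{i,J},\Pi]\|^2\le C\omega^2.\tag{3.10}$$

*Step 2: $\Pi$ is nearly stationary.* Let $\alpha=\alpha_i$. By (3.10) and Lemma 3.3(ii), the commutator of $\Pi^\alpha$ with each $\operatorname{diag}(I_l,0)$ is $O(\omega)$. All off-diagonal entries of $\Pi^\alpha$ are therefore $O(\omega)$. Moreover, $\Pi^\alpha_{jj}(1-\Pi^\alpha_{jj})=\sum_{k\ne j}(\Pi^\alpha_{jk})^2$. It follows that
$$\Pi^\alpha=E_{m,i}+O(\omega),$$
where $E_{m,i}$ is diagonal, with $j$th entry $1$ if $\Pi^\alpha_{jj}\ge\frac12$ and $0$ otherwise. Applying (3.9) to each entry gives $(\Pi^\alpha)'=O(\omega)$.

Since $\xi^\alpha$ commutes with $\Pi^\alpha$, (3.7) implies
$$\|[\Omega_\alpha,E_{m,i}]\|=\tfrac12\|[\xi^\alpha,E_{m,i}]\|=O(\omega).\tag{3.11}$$
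As $\|\Omega_\alpha\|\le1$, we conclude from (3.6) that
$$\|\Pi'\|\le C\omega.\tag{3.12}$$

*Step 3: partial sums of eigenvalues.* Consider $\psi=\sum_i\langle\Pi^{\alpha_i},\ell_{\alpha_i}\rangle$. At the fixed time, Lemma 3.3(ii) gives
$$\psi=\sum_i\langle\Pi,\ Q_{\alpha_i}\ell_{\alpha_i}Q_{\alpha_i}^T-L_i\rangle=O(1),$$
so $\psi'=O(1/s)$ by (c). On the other hand, $\|\ell_{\alpha_i}\|\le CR$. Step 2 and (3.7) thus show that
$$\psi'=\sum_i\langle E_{m,i},D_{\alpha_i}\rangle-K\langle\Pi,\xi\rangle+O(R\omega).$$
Since $R\omega\le1/R\le1/s$, we arrive at
$$\nu_1+\dots+\nu_m=\frac1K\sum_i\langle E_{m,i},D_{\alpha_i}\rangle+O(1/s).\tag{3.13}$$
This holds trivially for $m=0$ with $E_{0,i}=0$. It also holds for $m=n$ with $E_{n,i}=I$, by differentiating the trace of (2.1).

*Step 4: the norm of $\xi'$.* List $0$, the cuts and $n$ as $0=m_0<m_1<\dots<m_q=n$. Within a group $m_{b-1}<j\le m_b$, the eigenvalues differ by at most $4n/s$. By (3.13), each of them is within $O(1/s)$ of
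$$\sigma_b=\frac1{K(m_b-m_{b-1})}\sum_i\langle E_{m_b,i}-E_{m_{b-1},i},\,D_{\alpha_i}\rangle.$$
Because $\Pi_{m_{b-1}}\preceq\Pi_{m_b}$, we have $E_{m_{b-1},i}\preceq E_{m_b,i}$, and hence $\sigma_b\in\Sigma$. For $\alpha=\alpha_1$, it follows that
$$\xi^\alpha=\bar D+O(1/s),\qquad\bar D=\sum_b\sigma_b(E_{m_b,1}-E_{m_{b-1},1}).$$

The matrix $\bar D$ is diagonal and all its entries lie in $\Sigma$. Therefore (b) gives $(\xi^\alpha)'=O(s^{-2})$, and (3.7) gives $\Omega_\alpha=O(1/s)$. Also, $[\Omega_\alpha,\bar D]=O(R^{-2})$ by (3.11). Now (3.6) yields
$$\|\xi'\|\le\|(\xi^\alpha)'\|+\|[\Omega_\alpha,\xi^\alpha-\bar D]\|+\|[\Omega_\alpha,\bar D]\|\le Cs^{-2}.$$

*Step 5: exponential decay.* Step 4 proves the lemma for entries with $s|\nu_j-\nu_k|\le4n$. For any other pair $j<k$, there is a cut $m$ with $j\le m<k$ and gap $g\ge(\nu_j-\nu_k)/n$. Differentiating $[\xi,\Pi_m]=0$ and using (3.12), we get
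$$|\xi'_{jk}|\le\|[\xi',\Pi_m]\|=\|[\xi,\Pi_m']\|\le CR^{-2}e^{-gs/16}.$$
Since $s\le R$, this is the required bound. ∎

*Proof of Theorem 3.1.* Take $s$ from Lemma 3.5. For $r\in[t,t+h]$, let $Y(r)$ be the prediction of $X(t+h)$ made at time $r$:
$$Y(r)=F(r)F(r)^T,\qquad F(r)=G(r)e^{(t+h-r)\xi(r)/2}.$$
This curve joins the two points in (3.2). By $G'=\frac12G\xi$ and the formula for the derivative of the matrix exponential,
$$F^{-1}F'=\int_0^{(t+h-r)/2}e^{-x\xi}\,\xi'\,e^{x\xi}\,dx.$$
In an eigenbasis of $\xi(r)$, the integrand has entries $\xi'_{jk}e^{x(\nu_k-\nu_j)}$. We have $s(r)\ge s(t)/2$, so $x\le h/2\le s(r)/(16n)$. Lemma 3.6 therefore bounds the integrand by $C/s(t)^2$ for all but finitely many $r$.

The speed of $Y$ is at most $2\|F^{-1}F'\|\le Ch/s(t)^2$. Integrating over $r$ gives (3.2). ∎

### 3.5. Step size adaptivity via doubling

An algorithm knows neither $s$ nor the exact points $X(t)$. We now show that it needs neither.

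As a corrector, we use a trust-region method with a vanishing proximal term. Let $r_0=1/\sqrt n$, and let $Y$ be the predicted point at time $t$. Define
$$\beta_j=\max\{1,\,0.9^jC_1R\},\qquad f_j=f(\cdot,t)+\frac{\beta_j-1}2\,d(\cdot,Y)^2.$$
Starting from $Z_0=Y$, set $Z_{j+1}=\operatorname{Exp}_{Z_j}(w_j)$, where $w_j$ minimizes the second-order Taylor model of $f_j$ at $Z_j$ over $\|w\|\le r_0$. The following lemma is proved in Appendix B.

**Lemma 3.7.** *There are $C_1$ and $C$, depending only on $n$, with the following property. If $d(Y,X(t))\le r_0/2$ and $0<\varepsilon<1/4$, then $\|\operatorname{grad}f(Z_j,t)\|\le\varepsilon$ for all $j\ge C(\log R+\log\log(1/\varepsilon))$.*

**Algorithm 1.** Set $t=0$, $\tilde X=I$, $h=R$ and $\mathrm{tol}=e^{-C_2R}$. While $t<R$:

1. Solve $\operatorname{Hess}f(\tilde X,t)[w]=-\partial_t\operatorname{grad}f(\tilde X,t)$.
2. Put $\hat h=\min\{h,R-t\}$ and $Y=\operatorname{Exp}_{\tilde X}(\hat hw)$.
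3. Run $\lceil C_3\log R\rceil$ corrector iterations from $Y$ at time $t+\hat h$, with result $Z$.
4. If $\|\operatorname{grad}f(Z,t+\hat h)\|\le\mathrm{tol}$, set $(\tilde X,t,h)\leftarrow(Z,t+\hat h,2h)$. Otherwise, set $h\leftarrow h/2$.

**Theorem 3.8.** *For suitable $C_2,C_3$ depending only on $n$, Algorithm 1 makes $O(\log R)$ predictions in exact arithmetic, including the rejected ones. Followed by a final correction, it finds the Karcher mean to within distance $\varepsilon<1/4$ using $O(\log^2R+\log\log(1/\varepsilon))$ linear systems and trust-region subproblems.*

*Proof.* By strong convexity, an accepted point has the form $\tilde X=Ge^SG^T$ with $G=G(t)$ and $\|S\|\le\mathrm{tol}$. Write $w=Ge^{S/2}\tilde\xi e^{S/2}G^T$. By Lemma 3.4(i), the matrices and right-hand sides of the linear systems for $\tilde\xi$ and $\xi$ differ by $O(R\,\mathrm{tol})$. As the inverse Hessian has norm at most $1$, we get $\|\tilde\xi-\xi\|\le CR\,\mathrm{tol}$.

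Since $\hat h\le R$, the point $Y=Ge^{S/2}e^{\hat h\tilde\xi}e^{S/2}G^T$ is then within distance $e^{CR}\,\mathrm{tol}$ of the exact prediction $Ge^{\hat h\xi}G^T$. Choose $C_2$ so that this is at most $r_0/4$, and then choose $C_3$ according to Lemma 3.7. By Theorem 3.1, there is $\kappa=\kappa(n,K)\in(0,1]$ such that every trial with $h\le\kappa s(t)$ is accepted.

We claim that $h\ge\kappa s(t)/2$ throughout. This holds initially and after every rejection. It is preserved by an acceptance, because $\kappa s(t+\hat h)/2\le\kappa(s(t)+h)/2\le2h$.

By (3.1) and (3.3), the number $N_+$ of acceptances is thus $O(\log R)$. The number $N_-$ of rejections satisfies $R\,2^{N_+-N_-}\ge\kappa/(2R)$, so it is also $O(\log R)$. Lemma 3.7 bounds the cost of the final correction. ∎

The exponential map matters here. Suppose it is replaced by the second-order retraction $Y+w+\frac12wY^{-1}w$, and let all $A_i$ equal $\operatorname{diag}(e^R,1,\dots,1)$. The prediction error is then $h-\log(1+h+h^2/2)$, which exceeds $1$ for $h\ge4$. Accuracy $\delta=1$ therefore requires at least $R/4$ steps.

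## 4. Lower bounds from the hyperbolic plane

We now show that Corollary 3.2 is sharp in both $R$ and $\delta$, and that its constant must grow with $K$.

**Theorem 4.1.** *Let $n\ge2$.*

*(i) For every $K\ge3$ and all sufficiently large $R$, there are data of radius at most $R$ such that $N_{\rm geo}(\delta)\ge c\,\delta^{-1/2}\log R$ for all $0<\delta\le1$.*

*(ii) There are absolute constants $c_*,K_*>0$ with the following property. If $K$ is a multiple of $4$ and $K_*\le K\le R/K_*$, there are data of radius at most $R$ such that $N_{\rm geo}(1)\ge c_*K\log(R/K)$.*

It suffices to treat $n=2$, since appending an identity block preserves (2.1). Let
$$H(\vartheta)=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{pmatrix}.$$
Then $d(e^{aH(0)},e^{tH(\vartheta)})=\sqrt2\,\rho$, where
$$\cosh\rho=\cos^2(\vartheta/2)\cosh(t-a)+\sin^2(\vartheta/2)\cosh(t+a).\tag{4.1}$$

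Both examples use a rescaled time $t\in[0,T]$ and are invariant under congruence by $\operatorname{diag}(1,-1)$. Their mean is therefore diagonal. It has determinant one by (2.1), so $X(t)=e^{a(t)H(0)}$.

If a geodesic is $\delta$-close to $X$ on a step, then the chord of $X$ over this step is $2\delta$-close to $X$, by convexity of the distance between geodesics. Thus **on every $\delta$-accurate step, $a$ is within $2\delta$ of an affine function.**

### 4.1. A mean that escapes logarithmically

*Proof of Theorem 4.1(i).* Let $\beta=(K-2)/2$ and $T=R/3$. Take the two curves $e^{tH(\pm\pi/2)}$ and $K-2$ copies of $e^{tH(0)/\beta}$. The optimality condition is
$$\rho\coth\rho\,\tanh a+\beta a-t=0,\qquad\cosh\rho=\cosh t\cosh a.$$
Its left-hand side increases with $a$ by convexity.

Evaluate it at $a=\gamma\log t$ for fixed $\gamma>0$. Since $t\le\rho\le t+a$, the value is $-(2+o(1))t^{1-2\gamma}+\Theta(\log t)$ as $t\to\infty$. This is eventually negative for $\gamma<1/2$ and positive for $\gamma>1/2$. Hence $a(t)\sim\frac12\log t$.

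The functions $ta'$ and $t^2a''$ are definable, so they have limits in $[-\infty,\infty]$. Two applications of l'Hôpital's rule show that these limits are $\frac12$ and $-\frac12$. Consequently, $a-\frac14\log t$ is concave for $t\ge t_0$, where $t_0$ depends only on $K$.

If $[p,q]\subseteq[t_0,T]$ lies within a $\delta$-accurate step, then
$$8\delta\ge2a\Big(\frac{p+q}2\Big)-a(p)-a(q)\ge\frac12\log\cosh\Big(\frac12\log\frac qp\Big).$$
For $\delta\le1$, this forces $\log(q/p)\le C\sqrt\delta$. Covering $[t_0,T]$ therefore takes at least $c\,\delta^{-1/2}\log(T/t_0)$ steps. ∎

### 4.2. A mean that stalls repeatedly

*Proof of Theorem 4.1(ii).* In this proof, all constants are absolute, and $\asymp$ denotes equality up to such constants. Put $k=K/4$, $T=R/2$ and $b=R/k$. Taking $K_*$ large makes both $k$ and $b$ large.

Let $2k$ of the curves be constant and equal to $I$. Let the others be $e^{tH(\pm\vartheta_j)}$, where $\tan(\vartheta_j/2)=e^{-jb}$ for $j=1,\dots,k$. Then $a(t)$ minimizes
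$$\Phi(a,t)=\frac{a^2}2+\frac1{2k}\sum_{j=1}^k\rho_j^2,$$
with $\rho_j$ given by (4.1). For $t>0$, we have $a>0$ because $\Phi_a(0,t)<0$, and $a\le t/2$ by the contraction property.

For $T/2\le t\le T$ and $0\le a\le t/2$, the decaying exponentials in (4.1) are at most $e^{-t}$ times the growing ones. Therefore $\rho_j\asymp T$ and
$$\rho_j=t+\log\frac{\cosh(a-jb)}{\cosh(jb)}+O(e^{-t}).$$
The first and second derivatives of the remainder are $O(e^{-t})$ as well, because the logarithms of both sums of exponentials have bounded derivatives. Since $T/k=b/2$, it follows that
$$\Phi_{aa}\asymp1+b\sum_j\operatorname{sech}^2(a-jb),\qquad-\Phi_{at}=\frac1k\sum_j\tanh(jb-a)+O(Te^{-T/2})\asymp1.$$
The last estimate uses $a\le kb/4$, so that at most $k/4+1$ indices have $jb-a<b$. Thus $a$ increases on $[T/2,T]$, and
$$\frac{dt}{da}\asymp1+b\sum_j\operatorname{sech}^2(a-jb).$$

Each cell $[jb,(j+1)b]$ is crossed in time $O(b)$. During $[T/2,T]$, the function $a$ therefore crosses at least $ck$ complete cells with $1\le j\le k$. On the initial part $I_j=[jb,\,jb+\frac12\log b]$ of such a cell, we have $dt/da\asymp be^{-2(a-jb)}$.

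Suppose that $a$ traverses $[x,x+l]\subseteq I_j$, with $l\ge1$, within one $1$-accurate step. If $[x,x+1]$ takes time $\tau$, the whole interval takes time at most $C\tau$. An affine function within $2$ of $a$ has slope at most $5/\tau$, whence $l\le4+5C$.

Each step thus covers a bounded length of any $I_j$. For large $b$, it cannot cover a whole $I_j$, so it meets at most two of them. At least $ck\log b$ steps are needed. ∎

## 5. Conclusions

For fixed $n\ge2$ and $K\ge3$, the worst-case number of steps on the Karcher mean homotopy is $\Theta(R/\delta)$ with classical prediction and $\Theta(\delta^{-1/2}\log R)$ with tangential prediction, as $R\to\infty$. The additional linear system in each step thus brings an exponential improvement in $R$, which the local prediction orders do not reveal. Tangential prediction is worst-case optimal among geodesic predictors, up to a factor depending on $n$ and $K$.

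Two limitations remain. First, the constant in Theorem 3.1 comes from o-minimality, and we have not made it explicit. The constant in Corollary 3.2 grows at least linearly in $K$, and we do not know whether it is polynomial in $n$ and $K$. Second, Theorem 3.8 assumes exact arithmetic and uses a regularized trust-region corrector with an exponentially small tolerance. We have not proved it for the plain Newton corrector.

## Appendix A. Proof of Lemma 3.4

Both parts rest on the identity
$$\frac12\|\log W\|^2=\int_0^\infty\Big(\log\frac{\det(I+zW)}{(1+z)^n}-\frac z{1+z}\log\det W\Big)\frac{dz}z.\tag{A.1}$$
For a scalar $W$, both sides vanish at $W=1$ and have the same derivative in $\log W$. The general case follows by summing over eigenvalues.

*Result (i).* Fix $i$, diagonalize $H_i=VDV^T$, and put $M=F^{-1}Ve^{tD/2}$. Then $\|\log(MM^T)\|\le4R$. Up to the factor $1/K$, the $i$th term of $\Psi$ is (A.1) evaluated at $W=e^{-S/2}Me^{\tau D}M^Te^{-S/2}$.

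Let $p_J(z)$ be the weights associated with $M$ in Lemma 3.3, and let the columns of $O_J$ be an orthonormal basis for the range of $M_J$. Up to a term independent of $(S,\tau)$, the bracket in (A.1) equals
$$\log\sum_Jp_Jb_J-\frac z{1+z}\log b_{[n]},\qquad b_J=e^{\tau\sum_{j\in J}D_{jj}}\det(O_J^Te^{-S}O_J).$$
For $\|S\|,|\tau|\le1$, the functions $b_J$, their reciprocals and their derivatives up to order three are bounded in terms of $n$. The derivatives of the bracket are therefore $O(1)$.

Since $b_\emptyset=1$, these derivatives are also $O(1-p_\emptyset+z)$. Rewriting the bracket as
$$\log\sum_Jp_J\frac{b_J}{b_{[n]}}+\frac1{1+z}\log b_{[n]}$$
shows that they are $O(1-p_{[n]}+1/z)$ as well. By (3.4), they are $O(\mu(z))$. This justifies differentiation under the integral and gives the bound $CR$.

*Result (ii).* Apply (A.1) to $W(x)=e^{-xS/2}W(0)e^{-xS/2}$, where $W(0)=F^{-1}BF^{-T}$. The function $\log\det W(x)$ is affine. In an eigenbasis of $S$,
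$$\det(I+zW(x))=\sum_Jz^{|J|}\det\big(W(0)_{JJ}\big)\,e^{-x\sum_{j\in J}S_{jj}}.$$
The second and third derivatives of the logarithm of this sum are the variance and the third central moment of a random variable whose range has length at most $\sqrt n\|S\|$. The third moment is bounded in absolute value by this length times the variance. Integration over $z$ proves the claim. ∎

## Appendix B. Proof of Lemma 3.7

The one-step estimate follows the analysis of box-constrained Newton methods in [AGL+18].

Let $\gamma$ and $\mathcal H$ be the gradient and Hessian of $f_j$ at $Z_j$, and let $q(w)=\langle\gamma,w\rangle+\frac12\langle\mathcal Hw,w\rangle$, with inner products taken at $Z_j$. Integrating Lemma 3.4(ii) gives, for $\|w\|\le r_0$,
$$e^{-1}\langle\mathcal Hw,w\rangle\le f_j(\operatorname{Exp}_{Z_j}w)-f_j(Z_j)-\langle\gamma,w\rangle\le(e-2)\langle\mathcal Hw,w\rangle.$$
Optimality of $w_j$ implies $\langle\gamma,w_j\rangle+\langle\mathcal Hw_j,w_j\rangle\le0$. Hence
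$$f_j(Z_{j+1})-f_j(Z_j)\le(3-e)\langle\gamma,w_j\rangle\le(3-e)\,q(w_j).$$

Suppose that the minimizer of $f_j$ is $\operatorname{Exp}_{Z_j}w_*$ with $\|w_*\|\le r_0$. Then
$$q(w_j)\le q(2w_*/e)\le\tfrac2e\big(\min f_j-f_j(Z_j)\big).$$
Since $2(3-e)/e>0.2$, we obtain
$$f_j(Z_{j+1})\le0.8\,f_j(Z_j)+0.2\min f_j.\tag{B.1}$$

Let $f_*=f(X(t),t)$. We show by induction that
$$f_j(Z_j)-f_*\le\beta_jr_0^2/2.$$
For $j=0$, this follows from Lemma 3.4(i) if $C_1$ is large enough. Assume it holds for $j$. The function $f_j$ is $\beta_j$-strongly convex and $\min f_j\ge f_*$, so its minimizer is within $r_0$ of $Z_j$ and (B.1) applies. Moreover, $\min f_j\le f_j(X(t))\le f_*+\beta_jr_0^2/8$. Using $f_{j+1}\le f_j$, we get
$$f_{j+1}(Z_{j+1})-f_*\le0.85\,\beta_jr_0^2/2\le\beta_{j+1}r_0^2/2,$$
which completes the induction.

After $O(\log R)$ iterations, $\beta_j=1$, and (B.1) gives linear convergence for $f(\cdot,t)$. After $O(\log R)$ more, the error $e_j=d(Z_j,X(t))$ is at most $c/R$, for any prescribed $c=c(n)>0$.

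By Lemma 3.4(i), the gradient has norm at most $CRe_j$. The same holds for the Newton step, because $\operatorname{Hess}f\succeq\operatorname{Id}$. For small $c$, the trust-region constraint is therefore inactive. Taylor expansion of $\nabla_S\Psi$ in normal coordinates at $Z_j$ now gives $e_{j+1}\le CRe_j^2$, since the exponential map is $C$-Lipschitz on the unit ball. A further $O(1+\log\log(1/\varepsilon))$ iterations bring the gradient norm below $\varepsilon$, where it remains. ∎
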